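# Procrastination on Urgent Tasks Reverses Blackwell's Order: When Silence Is Optimal in Chasing Contests

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a sophisticated present-biased agent who exerts bounded effort, at linear cost, to obtain one Poisson breakthrough. His equilibrium payoff is unique under every information structure. Call a task *urgent* if, in every state, the current self's net gain from finishing is nonnegative and nonincreasing over time. In an urgent task, his payoff is the *minimum* of an optimal stopping problem. Blackwell's theorem then holds with its sign reversed: one experiment is more informative than another if and only if it leaves him weakly worse off in every urgent task. We use this theory to compare all dynamic disclosure policies, public or private, in the chasing contest of Chen and Liu (2025) with freely adjustable effort. Provided that the chaser would enter against a leader who never shirks, silence maximizes the probability of completion if and only if the leader's present bias is no stronger than an explicit threshold. Beyond the threshold, a rare private "all clear" does strictly better.

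## 1 Introduction

Telling procrastinators where they stand is a familiar way of trying to move them. A supervisor mentions that another student is catching up, and a prize sponsor posts a leaderboard. Bad news does make a procrastinator work. However, a rule that sometimes delivers bad news must at other times reassure him, so its overall effect is unclear.

Chen and Liu (2025) pose this problem in a *chasing contest*. A present-biased leader needs one breakthrough, a time-consistent chaser needs two, and a principal decides what to disclose about the chaser's progress. They compare immediate disclosure (the *public* contest) with silence (the *hidden* contest). The effect on the leader is ambiguous, and their computations favor the public contest when the deadline is distant.

This paper addresses the two questions behind that comparison. What does information, of any form and timing, do to a procrastinator? And when does a simple policy beat everything else the principal could do?

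### 1.1 Main Findings

We first consider a sophisticated agent with instantaneous-gratification preferences, bounded effort and linear costs, who needs one breakthrough. He learns about the prize, the cost and the deadline through an arbitrary filtration. Proposition 1 shows that an equilibrium exists and that its payoff is unique. In an urgent task, this payoff is what he would get if he worked without pause while an adversary, sharing his information, chose the worst moment to buy him out.

Information can only help the adversary. Conversely, every stopping problem can be approximated by the adversary's problem in some urgent task. This gives Theorem 1: over urgent tasks, **the procrastinator's ranking of information structures is the exact opposite of their ranking over optimal stopping problems**. For one-time experiments it is the reverse of Blackwell's order. The same reversal holds for public information in the symmetric equilibrium of a time-consistent team (Corollary 3).

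We then turn to the contest, where information also changes the chaser's behavior. Let $\beta$ be the leader's present-bias parameter, and let $\varphi=c/(\lambda v-c)$, where $v$ is the prize, $c$ the flow cost and $\lambda$ the breakthrough rate. Assume that $\beta\lambda v>c$ and that the chaser would enter against a leader who never shirks. Theorem 2 shows that **the hidden contest maximizes the probability of completion among all dynamic disclosure policies if and only if**

$$\beta\ \ge\ \frac{\varphi}{\varphi+\sqrt{1-2\varphi}}.$$

When $\lambda v\ge4c$, this covers every $\beta\ge0.37$. Below the threshold we construct a strictly better policy, but we do not identify the best one.

### 1.2 Related Literature

The contest and the leader's incentive condition come from Chen and Liu (2025). We allow any effort in $[0,1]$ at any time, whereas they have each contestant choose one starting and one stopping date. This changes the equilibrium, as Section 4 explains. Our threshold appears in their Proposition 2 as a boundary between two cases of the public contest.

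The preferences are those of Harris and Laibson (2013), who show that a present-biased consumer has the value function of a suitable time-consistent maximizer. Our agent has that of a minimizer. The logic of relying on later selves goes back to O'Donoghue and Rabin (1999). Brocas and Carrillo (2001) show that competition mitigates procrastination, and Heidhues and Strack (2021) study task completion under independent payoff shocks.

It is known that information *can* hurt a present-biased agent (Carrillo and Mariotti, 2000; Bénabou and Tirole, 2002) or a free-riding team (Teoh, 1997). Habibi (2020) and Mariotti et al. (2023) design signals for present-biased receivers. To our knowledge, an exact reversal of the order of Blackwell (1953) is new. Its proof uses the link between reflected backward equations and optimal stopping, and the penalization method, of El Karoui et al. (1997).

Feedback in contests with time-consistent players is studied by Aoyagi (2010), Halac et al. (2017), Bimpikis et al. (2019) and Ely et al. (2023). As in Ely (2017), our principal observes an evolving binary state. Here the receiver's action also depends on the information that he expects later, so his belief is not a sufficient state variable. Partial effort followed by a final sprint also arises in the team model of Bonatti and Hörner (2011).

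Section 2 sets up the model. Section 3 studies the value of information, and Section 4 solves the hidden contest. Section 5 compares it with all other policies. Section 6 discusses extensions and limits, and Section 7 concludes. The proofs are collected in Appendix A.

## 2 The Model

### 2.1 Tasks and Information

Time runs over $[0,T]$, and a state $\theta$ is drawn from a fixed prior. A *task* is a pair of bounded measurable functions $v(t,\theta)$ and $c(t,\theta)\ge0$. Effort $a_t\in[0,1]$ costs $c\,a_t\,dt$ and yields a breakthrough with probability $\lambda a_t\,dt$. The breakthrough pays $v$ and ends the task.

An *information structure* is a probability space carrying $\theta$ and a complete, right-continuous filtration $(\mathcal F_t)$. The filtration contains everything the agent knows apart from his own success, and it does not depend on his effort. A strategy is a progressively measurable process $a$, followed until he succeeds. With $A_t=\int_0^ta_s\,ds$, his continuation payoff is

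$$U_t=E\Big[\int_t^Ta_se^{-\lambda(A_s-A_t)}\big(\lambda v(s,\theta)-c(s,\theta)\big)ds\,\Big|\,\mathcal F_t\Big].\tag{1}$$

His *payoff* is $EU_0$.

Self $t$ bears the current cost in full and weights everything else by $\beta\in(0,1)$. Define

$$B(t,\theta)=v(t,\theta)-\frac{c(t,\theta)}{\beta\lambda}\quad(t<T),\qquad B(T,\theta)=0,\qquad k(t,\theta)=\frac{1-\beta}{\beta}\,c(t,\theta).\tag{2}$$

Thus $\lambda v-c=\lambda B+k$. Let $B_t$ and $k_t$ denote the conditional expectations (optional projections) given $\mathcal F_t$. Self $t$ gains $\beta\lambda(B_t-U_t)a_t\,dt$ from his effort, which is the incentive condition in Lemma 1 of Chen and Liu (2025).

**Definition 1.** *A strategy is an* equilibrium *if, $dt\otimes dP$-almost everywhere, $a_t=1$ when $U_t<B_t$ and $a_t=0$ when $U_t>B_t$.*

**Definition 2.** *A task is* urgent *if $B(\cdot,\theta)$ is nonnegative, nonincreasing and right-continuous for every $\theta$.*

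In an urgent task, each self would be willing to work if no later self did, and waiting never improves the terms. The leading example is a fixed prize with $\beta\lambda v>c$ that disappears at an uncertain date.

### 2.2 The Chasing Contest

In the contest, $v$ and $c>0$ are constants. The leader (he) is the agent above. The chaser (she) has the same technology, is time-consistent, and needs two breakthroughs. Whoever finishes first by $T$ receives $v$. Write

$$\delta=\frac{\beta\lambda v-c}{\beta(\lambda v-c)},\qquad\kappa=\frac{\delta}{1-\delta},\qquad\varphi=\frac{c}{\lambda v-c}.$$

Whenever we discuss the contest, we choose the time unit so that $\lambda=1$.

We describe play along the history in which the leader has not yet succeeded. Let $X_t\in\{0,1,2\}$ count the chaser's breakthroughs, and let $\tau$ be the time of her second. Efforts are unobserved. The chaser and the principal observe $X$, and the leader observes only whether $\tau$ has occurred.

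A *disclosure policy* commits the principal to send each contestant a stream of messages. These may depend in any way on the past of $X$ and on an independent random seed, and they may be private. The contestants may also randomize privately. In an *equilibrium*, the chaser's strategy maximizes her expected payoff, and the leader's strategy satisfies Definition 1 under the law that her strategy induces.

The principal maximizes the *completion probability*, the probability that someone finishes by $T$. A policy is *optimal* if it has an equilibrium that no equilibrium of any policy improves upon.

**Assumption 1.** *$\delta>0$ and $\varphi<\frac12(1-e^{-2T})$.*

Against a leader who always works, the chaser seeks her first breakthrough until

$$y_0=T-\frac12\ln\frac1{1-2\varphi}.$$

The second inequality says that $y_0$ is well defined and positive. Assumption 1 is maintained in all results on the contest. The *$y$-stop strategy* is to work fully for the first breakthrough until $y$ and not afterwards, and to work fully for the second.

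## 3 The Value of Information to a Procrastinator

We begin by solving the agent's problem for all information structures at once.

**Proposition 1.** *Fix a task and an information structure.*

*(i) An equilibrium exists. The process $U$ is unique, and effort is unique almost everywhere on $\{k_t>0\}$.*

*(ii) If the task is urgent, then $U_t\le B_t$ for all $t$, and*

$$EU_0=\min_\sigma E\Big[\int_0^\sigma e^{-\lambda t}\big(\lambda v(t,\theta)-c(t,\theta)\big)dt+e^{-\lambda\sigma}B(\sigma,\theta)\Big],\tag{3}$$

*where $\sigma$ ranges over stopping times with values in $[0,T]$.*

The continuation payoff cannot exceed $B_t$, because the selves who would have to deliver it would shirk. Good news is therefore dissipated in delay once this ceiling is reached, while bad news is borne in full. Formula (3) shows that this asymmetry governs every information structure, since information enters only through the set of stopping times.

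Say that $\mathcal I$ is *more informative for stopping* than $\mathcal I'$ if $\sup_\sigma Eu(\sigma,\theta)$ is weakly larger under $\mathcal I$ for every bounded measurable $u$ that is right-continuous in time. This holds, for instance, if $\mathcal I$ adds signals to $\mathcal I'$ or delivers them sooner.

**Theorem 1.** *Fix $\beta\in(0,1)$, $\lambda$ and $T$. The following are equivalent.*

*(a) $\mathcal I$ is more informative for stopping than $\mathcal I'$.*

*(b) In every urgent task, the agent's equilibrium payoff is weakly lower under $\mathcal I$ than under $\mathcal I'$.*

*(c) The same holds in every urgent task with $c\equiv1$.*

*If the state space is finite, the prior has full support, and each structure consists of one finite experiment observed at time $0$, then (a)–(c) hold if and only if $\mathcal I$ Blackwell dominates $\mathcal I'$.*

In the tasks of part (c), a time-consistent agent always works and is indifferent to information. The entire ranking is thus produced by present bias.

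When only the end date is uncertain, the ranking applies to performance as well.

**Corollary 1.** *Let $v$ and $c$ be constant, with $\beta\lambda v>c>0$, until a random time $\tau\le T$, and zero from then on. The agent observes $\tau$ when it occurs. Let $W_t$ be his conditional probability of succeeding before $\tau$.*

*(i) $W_t\le\delta$, and before $\tau$ he works fully whenever $W_t<\delta$.*

*(ii) His success probability is*

$$w=\min_\sigma E\big[1-e^{-\lambda(\sigma\wedge\tau)}+\delta e^{-\lambda\sigma}\mathbf 1\{\sigma<\tau\}\big],\tag{4}$$

*and his expected total effort is $w/\lambda$. Both weakly fall when he is better informed.*

*(iii) No change of information lowers $w$ by more than the fraction $(1-\delta)^{1/\delta}$, and this bound is sharp.*

Thus, against a rival whose behavior is fixed, no warning system raises the leader's expected effort. At $\delta=1/2$, information can remove up to a quarter of it.

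## 4 Hidden Chasing Contest

Corollary 1(i), applied to the end date $\tau\wedge T$, describes the leader under every policy. It also shows that he cannot be idle until some date $x$ if the chaser might finish in the meantime. His winning probability would then be at most $\delta\,P(\tau>x\mid\mathcal F_t)<\delta$, and he would strictly prefer to work. With freely adjustable effort, the idle phase of Chen and Liu (2025) is therefore replaced by partial effort.

A key condition is

$$\delta\ge1-\sqrt{1-2\varphi},\qquad\text{or equivalently}\qquad\beta\ge\frac{\varphi}{\varphi+\sqrt{1-2\varphi}}.\tag{5}$$

It says that even a leader with no rival would be working fully after $y_0$.

**Proposition 2.** *The hidden contest has a unique equilibrium, up to null sets. The chaser uses a $y^N$-stop strategy with $y^N\in[y_0,T)$. If (5) holds, then $y^N=y_0$ and*

$$a_t=\frac{\kappa t}{1+t}\quad(t<x^N),\qquad a_t=1\quad(t>x^N),$$

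*where $x^N\le y_0$ is the first $t\ge0$ at which*

$$\frac{1+2t+e^{2t}\big(2y_0e^{-2T}+4e^{-T-y_0}-e^{-2y_0}\big)}{4(1+t)}\ge1-\delta.\tag{6}$$

*In that case the completion probability is*

$$1-\big[(1+x^N)e^{-x^N}\big]^{\kappa}\,e^{-(T-x^N)}\big(e^{-y_0}+y_0e^{-T}\big).\tag{7}$$

Before $x^N$, the leader's effort is proportional to his belief $t/(1+t)$ that the chaser has caught up. It is just enough to hold his winning probability at $\delta$. Hence, under (5), either he works fully throughout, or his expected effort equals $\delta$, which no policy can exceed.

## 5 Comparison

We now compare the hidden contest with an arbitrary policy. Disclosure can move the leader's effort across dates and states, and it can change how long the chaser stays.

### 5.1 The Leader

Corollary 1 does not settle the first effect, because the principal values the leader's effort most when the chaser is going to fail. The prospect of future news can make him work even while he believes that she is still behind. The next result shows that the principal cannot profit from this.

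**Proposition 3.** *Let $y\in(0,T)$ satisfy $e^{-(T-y)}\ge\min\{1-\delta,1/4\}$. Take any policy, and any strategy of the chaser, optimal or not, under which she works fully for her second breakthrough and does not seek the first after $y$. Let the leader respond as in Definition 1. The completion probability is at most that obtained with silence and the $y$-stop strategy.*

The proof tracks both the leader's belief and his winning probability. It builds a convex function of this state whose expectation cannot fall under any policy. The expectation starts at or above the failure probability under silence, and it ends at the actual failure probability.

### 5.2 The Chaser

Whether the principal can keep the chaser in the race for longer is decided by (5).

**Theorem 2.** *Under Assumption 1, the hidden contest is optimal among all disclosure policies if and only if (5) holds.*

*(i) If (5) holds, no equilibrium of any policy has a completion probability above (7).*

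*(ii) If (5) fails, a policy that sends at most one private message to the leader, at a fixed date, has an equilibrium with a strictly higher completion probability than the hidden contest.*

Under (5), the leader works fully after $y_0$ whatever he is told, so the chaser cannot be persuaded to stay. When (5) fails, a reassured leader would still shirk at $y^N$. The principal then promises to tell him, with small probability, that the chaser is out. She sometimes sends this "all clear" falsely, but only after a last-minute breakthrough. Such breakthroughs are rare, so the message is credible. It buys an extra time $\varepsilon$ of the chaser's effort while being sent with probability of order only $\varepsilon^{5/4}$.

**Corollary 2.** *If $\varphi\le15/32$, the completion probability in every equilibrium of the public contest is at most that of the hidden contest, whether or not (5) holds.*

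## 6 Discussions

First, the reversal does not require a behavioral agent. Consider $N\ge2$ time-consistent team members with the technology of Section 2.1, common information and unobserved efforts. Each pays his own costs, and each receives $v$ when anyone succeeds.

**Corollary 3.** *The team's symmetric Nash equilibria are the equilibria of Definition 1 with $(\beta,\lambda)$ replaced by $(1/N,N\lambda)$, with the same payoffs. Hence Theorem 1 holds for the team. In particular, if $v-c/\lambda$ is nonnegative, nonincreasing and right-continuous in time, more public information weakly lowers every member's symmetric equilibrium payoff.*

Second, the representation is not an artifact of continuous time. Let periods have length $\Delta\le1/\lambda$, with $T$ a multiple of $\Delta$. Effort costs $c\,a\Delta$ immediately and succeeds with probability $\lambda a\Delta$, and the prize is enjoyed later. The discrete version of (3) is

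$$M_T=0,\qquad M_t=\min\big\{B_t,\ \Gamma_t\big(E[M_{t+\Delta}\mid\mathcal F_t]\big)\big\},\qquad\Gamma_t(z)=z+\Delta\big(\lambda(B_t-z)+k_t\big).$$

**Proposition 4.** *In an urgent task, every equilibrium of the discrete-time agent, under any filtration, satisfies $M_t\le U_t\le M_t+\Delta\sup k$.*

Last, the results have limits. Urgency cannot simply be dropped, since an agent who would otherwise never work gains from learning that the prize is large. We make no claim for strictly convex costs or for a leader who needs several breakthroughs. Theorem 2 concerns completion by the deadline and does not cover a principal who also values speed.

## 7 Conclusion

In an urgent one-breakthrough task with linear costs, a sophisticated procrastinator earns the minimum of a stopping problem. He therefore ranks information in the opposite order to a Bayesian decision maker. In the chasing contest, under Assumption 1, silence maximizes the completion probability exactly when no message could make the leader shirk after the chaser's natural quitting date $y_0$. Finding the optimal policy when such a message exists remains open.

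# Appendix A Proofs

We begin with two comparison results.

**Lemma A.1.** *Let $Z$ be bounded, adapted and càdlàg, with $Z_T\le\epsilon$. Suppose that $Z_t+\int_0^tg_s\,ds$ is a submartingale, where $g$ is bounded and $g\le0$ a.e. on $\{Z>\epsilon\}$. Then $Z\le\epsilon$.*

*Proof.* Let $\sigma=\inf\{s\ge t:Z_s\le\epsilon\}$. Then $Z_t\le E[Z_\sigma+\int_t^\sigma g_s\,ds\mid\mathcal F_t]\le\epsilon$. □

Let $p$ be a deterministic hazard rate with values in $[0,1]$. Call a pair of functions $(W,a)$ a *reply* to $p$ on an interval if $W$ is absolutely continuous with values in $[0,\delta]$, $a$ takes values in $[0,1]$, and almost everywhere

$$W'=pW-a(1-W),\qquad a=1\ \text{ on }\{W<\delta\}.\tag{A.1}$$

Since $W'=0$ a.e. on $\{W=\delta\}$, we have $a=\kappa p$ a.e. there.

**Lemma A.2.** *Let $(W,a)$ and $(\tilde W,\tilde a)$ be replies to $p$ and $\tilde p$ on $[t_0,t_1]$.*

*(i) If $p\ge\tilde p$ and $W(t_1)\le\tilde W(t_1)$, then $a\ge\tilde a$ a.e.*

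*(ii) For $s,t\in[t_0,t_1]$, both $|W(t)-\tilde W(t)|$ and $|\int_s^t(a-\tilde a)|$ are at most $C\big(|W(t_1)-\tilde W(t_1)|+\sup|p-\tilde p|\big)$, where $C$ depends only on $\delta$ and $T$.*

*Proof.* On $\{W>\tilde W\}$ we have $\tilde a=1$, so $(W-\tilde W)'\ge-(\tilde p-p)^+$. Hence

$$(W-\tilde W)^+(t)\le(W-\tilde W)^+(t_1)+\int_t^{t_1}(\tilde p-p)^+.$$

In case (i) this gives $W\le\tilde W$. Then either $a=1$, or $W=\tilde W=\delta$ and $a=\kappa p\ge\kappa\tilde p=\tilde a$. Part (ii) follows from the displayed inequality, its symmetric counterpart, and the identity

$$\int_s^ta=\ln\frac{1-W(t)}{1-W(s)}+\int_s^t\frac{pW}{1-W}.\qquad\square$$

## A.1 Proof of Proposition 1

By integration by parts, a bounded process $U$ satisfies (1) if and only if

$$U_t=E\Big[\int_t^Ta_s\big(\lambda(B_s-U_s)+k_s\big)ds\,\Big|\,\mathcal F_t\Big].\tag{A.2}$$

In equilibrium, the integrand equals $\lambda(B-U)^++ka$.

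**Part (i).** Take two equilibria $(U,a)$ and $(\tilde U,\tilde a)$. On $\{U>\tilde U\}$, either $\tilde U<B$ and $\tilde a=1$, or $U>B$ and $a=0$. The integrand for $U$ is therefore at most that for $\tilde U$ on this set. Lemma A.1 gives $U\le\tilde U$, and by symmetry $U=\tilde U$. Then $\int_0^tk(a-\tilde a)\,ds$ is a continuous martingale of finite variation, so it vanishes.

For existence, let $\chi_j(z)=\min\{1,(1-jz)^+\}$ and consider

$$U^j_t=E\Big[\int_t^T\big(\lambda(B_s-U^j_s)^++k_s\chi_j(U^j_s-B_s)\big)ds\,\Big|\,\mathcal F_t\Big].$$

The integrand is Lipschitz in $U^j$. The right side is thus a contraction in an exponentially weighted supremum norm, and a bounded solution exists.

On $\{U^j-U^i>1/j\}$, either $U^i\le B$ or $U^j>B+1/j$. In both cases $\chi_j(U^j-B)\le\chi_i(U^i-B)$, so Lemma A.1 gives $U^j-U^i\le1/j$. Hence $U^j$ converges uniformly to some $U$.

Let $a$ be a weak $L^2$ limit of a subsequence of the progressive processes $\chi_j(U^j-B)$. These are eventually $1$ on $\{U<B\}$ and eventually $0$ on $\{U>B\}$, so $a$ takes the same values there. Passing to the limit gives (A.2), and $a$ is an equilibrium.

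**Part (ii).** In an urgent task, $B_t$ is a càdlàg supermartingale with $B_T=0$. The integrand in (A.2) vanishes on $\{U>B\}$, so Lemma A.1 applied to $U-B$ gives $U\le B$.

The integrand can now be written as $\lambda(B-U)+k-(1-a)k$. Integration by parts and optional stopping give, for every $\sigma$,

$$EU_0=E\Big[\int_0^\sigma e^{-\lambda t}(\lambda B_t+k_t)\,dt+e^{-\lambda\sigma}U_\sigma-\int_0^\sigma e^{-\lambda t}(1-a_t)k_t\,dt\Big].$$

Since $U_\sigma\le B_\sigma=E[B(\sigma,\theta)\mid\mathcal F_\sigma]$, this is at most the expectation in (3). Equality holds for $\sigma=\inf\{t:U_t=B_t\}$, because $a=1$ before that time. □

## A.2 Proof of Theorem 1

Write the expression inside the expectation in (3) as $J(\sigma,\theta)$. It is bounded and right-continuous in time. Taking $u=-J$ shows that (a) implies (b), and (b) clearly implies (c).

Assume (c). First let $u(t,\theta)=u(0,\theta)+\int_0^t\dot u(s,\theta)\,ds$, with $\dot u$ bounded and measurable. Set $c\equiv1$, so that $k=(1-\beta)/\beta$. Choose $\epsilon>0$ with $\epsilon e^{\lambda T}\sup|\dot u|\le k$, and define $v$ through

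$$B(t,\theta)=\int_t^T\big(k+\epsilon e^{\lambda s}\dot u(s,\theta)\big)ds.$$

This task is urgent, and $\partial_tJ=e^{-\lambda t}(k+\partial_tB)=-\epsilon\dot u$. By (3),

$$EU_0=E\big[B(0,\theta)+\epsilon u(0,\theta)\big]-\epsilon\sup_\sigma Eu(\sigma,\theta).$$

The first term depends only on the prior, so (c) gives the inequality in (a) for this $u$.

For general $u$, apply this to $u^h(t,\theta)=h^{-1}\int_0^hu((t+r)\wedge T,\theta)\,dr$. Each $(\sigma+r)\wedge T$ is a stopping time, so the stopping value of $u^h$ is at most that of $u$. By right-continuity, $Eu^h(\sigma,\theta)\to Eu(\sigma,\theta)$ for each $\sigma$ as $h\downarrow0$. The values therefore converge under both structures, which proves (a).

For an experiment observed at time $0$, a stopping time is any function from signals to $[0,T]$. Every stopping problem is then a static decision problem, and every finite decision problem is a stopping problem with a step function $u$. By Blackwell (1953), one experiment is weakly more valuable in all such problems if and only if the other is a garbling of it. □

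## A.3 Proof of Corollary 1

The success probability is $E\int_0^\tau\lambda a_te^{-\lambda A_t}dt$, which is $\lambda$ times expected effort. Likewise $U_t=(v-c/\lambda)W_t$, and $B_t=\delta(v-c/\lambda)\mathbf 1\{t<\tau\}$. Parts (i) and (ii) follow from Proposition 1.

For (iii), let $I(t)=E[1-e^{-\lambda(t\wedge\tau)}]$. Deterministic stopping times in (4) give $I+\delta I'/\lambda\ge w$ for a.e. $t\ge0$. Hence $I(t)\ge w(1-e^{-\lambda t/\delta})$.

Under any other structure, the expression inside (4) is at least $\min\{\delta,1-e^{-\lambda\tau}\}$, with equality attainable if $\tau$ is known at time $0$. The expectation of this bound is $I(t)$ at the $t$ with $e^{-\lambda t}=1-\delta$. It is therefore at least $w\big(1-(1-\delta)^{1/\delta}\big)$.

For sharpness, let $\tau$ be exponential with rate $\lambda(1-\delta)/\delta$, truncated at $T$. Then $I(t)=\delta(1-e^{-\lambda t/\delta})$ and $I+\delta I'/\lambda=\delta$ on $[0,T)$. An agent who sees only the arrival of $\tau$ has $w=I(T)$, which tends to $\delta$ as $T\to\infty$. For large $T$, one who knows $\tau$ has success probability $\delta\big(1-(1-\delta)^{1/\delta}\big)$. □

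## A.4 Proof of Proposition 2

Under any policy, the chaser's expected effort in each stage equals the probability that she completes it. In units of $v-c$, her payoff is thus

$$P(\text{she wins})-\varphi\,P(\text{she makes a first breakthrough before the contest ends}).$$

Once she has made that breakthrough, her effort does not affect the leader's messages until she finishes. Full effort is then uniquely optimal.

In the hidden contest, let $b(t)$ be the hazard rate of her first breakthrough. The hazard rate of $\tau$ is the leader's belief $p$, which solves $p'=(1-p)(b-p)$ with $p(0)=0$. By Proposition 1 and Corollary 1, his unique equilibrium behavior is the reply to $p$ with $W(T)=0$.

*Step 1: The chaser's problem.* After a first breakthrough at $s$, she wins with probability $V(s)$, where

$$V'=(1+a)V-1,\qquad V(T)=0.$$

We have $V(s)\ge\frac12(1-e^{-2(T-s)})$ and $V'\le2V-1$. So there is a unique $y\in[y_0,T)$ with $V>\varphi$ before $y$ and $V<\varphi$ after it. A first breakthrough at $s$ contributes

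$$g(s)=e^{-A_s}(V(s)-\varphi)$$

to her payoff, and $g'=e^{-A}(V-1+\varphi a)$. Near $y$, $g'$ is bounded above by a negative constant.

Let $K(t)=\int_t^ye^{-(s-t)}g(s)\,ds$ for $t<y$, and $K=0$ afterwards. From date $t$ on, a hazard rate $b$ earns

$$K(t)+\int_t^Te^{-\int_t^sb}\,\big(b(s)-\mathbf 1\{s<y\}\big)\big(g(s)-K(s)\big)ds.\tag{A.3}$$

If $g>K$ on $(t,y)$, the $y$-stop strategy is therefore her unique best continuation from $t$. Moreover, if $g$ decreases on $[t,y]$ with $t<y$, then $g(t)-K(t)\ge e^{-T}g(t)>0$.

*Step 2: If $b=1$ on $(t_0,y)$, then $g$ decreases on $[t_0,y]$.* On this interval $p$ strictly increases. Suppose $W(t_1)=\delta$ at one of its points. Since $W'\ge(1+p)W-1$ and $W\le\delta$, we must have $(1+p(t_1))\delta\le1$. Hence $W'<0$ wherever $W<\delta$ on $(t_0,t_1)$, which forces $W=\delta$ on all of $(t_0,t_1)$. So $a$ equals $\kappa p$ up to some date and $1$ afterwards, and it is nondecreasing on $(t_0,y)$.

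If $V(t)\ge1/(1+a_t)$ at some $t\in(t_0,y)$, the equation for $V$ would give $V(y)\ge1/(1+a_t)\ge1/2>\varphi$. Thus $1-V>a/(1+a)\ge\varphi a$, and $g'<0$.

*Step 3: Existence and uniqueness.* In an equilibrium, let $t_0$ be the least date such that $b=1$ a.e. on $(t_0,y)$. Step 1 gives $t_0<y$ and $b=0$ after $y$. By Step 2, $g>K$ on $[t_0,y)$. If $t_0$ were positive, continuity would extend this inequality to its left, contradicting minimality. So every equilibrium uses a stop strategy.

Let $a^z$ and $V^z$ correspond to the $z$-stop strategy. Under that strategy

$$\frac{p}{1-p}=\min\{t,z\}\,e^{-(t-z)^+},$$

which is nondecreasing and Lipschitz in $z$. By Lemma A.2(ii), $z\mapsto V^z(z)$ is continuous. It is at least $\varphi$ at $y_0$ and is $0$ at $T$, so it equals $\varphi$ somewhere. By Steps 1 and 2, such a point gives an equilibrium. If $z<z'$ were two such points, Lemma A.2(i) would give $V^{z'}(z')\le V^z(z')<\varphi$, a contradiction.

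*Step 4: The formulas.* Under (5), $W_t\le1-e^{-(T-t)}<\delta$ for $t>y_0$. Hence $a=1$ there, and $y^N=y_0$. Before $y_0$ we have $p=t/(1+t)$, and Step 2 gives the two phases.

The switch occurs at the first date from which full effort yields a winning probability of at most $\delta$. The density of $\tau$ is $\min\{s,y_0\}e^{-s}$, and $P(\tau>T)=e^{-y_0}+y_0e^{-T}$. Integration shows that the losing probability under full effort, $E[e^{-(\tau\wedge T-t)}\mid\tau>t]$, is the left side of (6) for $t\le y_0$. Finally, (7) is $1-e^{-A_T}P(\tau>T)$. □

## A.5 Proof of Proposition 3

Let $\bar b_t=\mathbf 1\{t<y\}$ and $\gamma=1+\kappa=1/(1-\delta)$. *Failure* means that nobody finishes by $T$.

*Step 1: Benchmarks.* Suppose that from date $t$ on, the leader works fully, the chaser uses the $y$-stop strategy, and she starts with one breakthrough with probability $q$ and with none otherwise. Let $f(t,q)$ be the probability of failure, and $\ell(t,q)$ the probability that the leader does not win. Both are positive and affine in $q$. Since a head start makes $\tau$ earlier, $f$ is nonincreasing and $\ell$ is nondecreasing in $q$.

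The *silent path* from $(t,q)$ is $q_s=P(X_s=1\mid\tau>s)$ in this benchmark, and $G_s=P(\tau>s)=\exp(-\int_t^sq_r\,dr)$. Along it,

$$\dot q=(1-q)(\bar b-q),\qquad\dot f=(1+q)f,\qquad\dot\ell=(1+q)\ell-q.\tag{A.4}$$

In particular, $f/\ell$ is nondecreasing along the path. The last equation can be written as

$$\dot\ell=(1+q)\big(\ell-(1-\delta)\big)+(1-\delta)(1-\kappa q).$$

We claim that

$$\ell(t,q)\le1-\delta\quad\Longrightarrow\quad\kappa q<1.\tag{A.5}$$

Suppose $\kappa q\ge1$. Then $\delta\ge1/2$, so the hypothesis on $y$ gives $e^{-(T-y)}\ge(1-\delta)/2$. For $t\ge y$ we have $\ell(t,0)=e^{-(T-t)}$ and $\ell(t,1)>1/2$. Therefore

$$\ell(t,q)\ge\ell(t,1/\kappa)>\Big(1-\frac1\kappa\Big)\frac{1-\delta}2+\frac1{2\kappa}=1-\delta.$$

For $t<y$, the path keeps $\kappa q_s\ge1$ until $y$. The inequality $\ell\le1-\delta$ would then persist until $y$, contradicting the previous case. This proves (A.5).

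By (A.5), a silent path can meet the level $\ell=1-\delta$ only with positive slope. Let $\xi(t,q)$ be the first $s\ge t$ with $\ell(s,q_s)\ge1-\delta$, which exists because $\ell(T,\cdot)=1$. Then $\ell<1-\delta$ before $\xi$ and $\ell>1-\delta$ after it, so $\xi$ is continuous in $q$.

Under silence and the $y$-stop strategy, the leader's belief follows the path from $(0,0)$. Effort $\kappa q_t$ before $\xi(0,0)$ and $1$ afterwards solves (A.1). The resulting failure probability is

$$F^*=G_\xi^{\,\gamma}f(\xi,q_\xi).$$

*Step 2: A convex function of the belief.* Define

$$R(s;t,q)=G_s^{\,\gamma}\,\frac{f(s,q_s)}{\ell(s,q_s)},\qquad\rho(t,q)=\max_{s\in[t,T]}R(s;t,q).$$

By (A.4), $\partial_s\ln R=q_s(1/\ell-\gamma)$, so the maximum is attained at $s=\xi(t,q)$. Thus $F^*=(1-\delta)\rho(0,0)$ if $\ell(0,0)\le1-\delta$, and $F^*=f(0,0)$ otherwise.

Fix $s$ and $t$. The quantities $G_s$, $G_sf(s,q_s)$ and $G_s\ell(s,q_s)$ are positive and affine in $q$. Denote their logarithmic derivatives in $q$ by $\alpha_G$, $\alpha_f$ and $\alpha_\ell$. Since $q_s$ increases with $q$, we have $\alpha_G\le0$ and $\alpha_f\le\alpha_G\le\alpha_\ell$. Differentiation gives

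$$\frac{R_q}{R}=\gamma\alpha_G+\alpha_f-\alpha_\ell\le0,\qquad\frac{R_{qq}}{R}=\gamma\kappa\alpha_G^2+2(\alpha_\ell-\alpha_f)(\alpha_\ell-\gamma\alpha_G)\ge0.$$

Hence $\rho(t,\cdot)$ is nonincreasing and convex.

Put $\eta(t,q)=-(1-\delta)R_q(s;t,q)$, evaluated at $s=\xi(t,q)$. Then $\eta$ is bounded, nonnegative and continuous in $q$, and $-\eta/(1-\delta)$ is a subgradient of $\rho(t,\cdot)$.

For fixed $s$, we have $R_t+(1-q)(\bar b-q)R_q=\gamma qR$. Differentiate this in $q$, and note that $\xi$ is constant along a silent path until it is reached. Before $\xi$, we obtain

$$\dot\rho=\gamma q\rho,\qquad\dot\eta=(\kappa q+1+\bar b-q)\eta-\rho.\tag{A.6}$$

*Step 3: The state under an arbitrary policy.* Let $(\mathcal F_t)$ be the leader's filtration, and set

$$m_t=e^{-A_t}\mathbf 1\{t<\tau\},\qquad p_t=P(X_t=1\mid\mathcal F_t),\qquad n_t=1-W_t,\qquad Y_t=m_t\,(1,p_t,n_t).$$

The failure probability is $Em_T$. On $\{t<\tau\}$, write the conditional intensity of the first breakthrough as $b_t(1-p_t)$, where $0\le b_t\le\bar b_t$. Then $E[Y_{t+h}-Y_t\mid\mathcal F_t]=E[\int_t^{t+h}D_s\,ds\mid\mathcal F_t]$, with

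$$D=m\,\big(-(a+p),\ \ b(1-p)-(a+1)p,\ \ -p\big).\tag{A.7}$$

The first two coordinates follow by conditioning the compensators of $e^{-A_t}\mathbf 1\{X_t\le1\}$ and $e^{-A_t}\mathbf 1\{X_t=1\}$ on the leader's information. The third follows from $m_tn_t=E[e^{-A_{\tau\wedge T}}\mathbf 1\{t<\tau\}\mid\mathcal F_t]$.

For a.e. $t$, we have $h^{-1}\int_t^{t+h}D_s\,ds\to D_t$ in $L^1$. By Corollary 1, $m(n-1+\delta)\ge0$. Its drift is $(1-\delta)m(a-\kappa p)$, which at such $t$ must be nonnegative on the event where the process is zero. So for a.e. $t$, almost surely on $\{t<\tau\}$,

$$n\ge1-\delta,\qquad\text{and either }\ a=1,\ \text{ or }\ n=1-\delta\ \text{ and }\ a\ge\kappa p.\tag{A.8}$$

*Step 4: A family of linear forms.* Let $\bar r(t)$ be the largest value of $f(s,q)/\ell(s,q)$ over pairs with $s\le t$ and $\ell(s,q)=1-\delta$, or $0$ if there are none. It is nondecreasing in $t$. Consider the following linear forms in $Y=m(1,p,n)$:

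$$P_{t,q}(Y)=m\big[\rho(t,q)\,n+\eta(t,q)(q-p)\big]\qquad\text{for }\ell(t,q)\le1-\delta,$$

$$S_{t,r}(Y)=m\big[f(t,p)+r\big(n-\ell(t,p)\big)\big]\qquad\text{for }0\le r\le\bar r(t).$$

Let $\Phi(t,Y)$ be the maximum over this compact family. It is convex and uniformly Lipschitz in $Y$.

If $\ell(t,q)=1-\delta$, then $\rho=f/\ell$ and $\eta=\rho\ell_q-f_q$, so $P_{t,q}=S_{t,\rho}$. Each form can therefore be *continued* within the family at later dates. A form $S_{t,r}$ keeps its $r$. A form $P_{t,q}$ follows the silent path until $\xi$ and then continues as an $S$ form. The coefficients of these continuations are uniformly Lipschitz in time.

For a continuation $\Lambda$, define its *drift* as $\dot\Lambda(Y)+\Lambda(D)$, using the right derivative. By (A.4) and (A.7), the drift of $m(q-p)$ is

$$m\big[(p-q)(a+1+\bar b-q)+(\bar b-b)(1-p)\big].$$

Combining this with (A.6), the drift of $P_{t,q}$ for $\ell(t,q)<1-\delta$ is $m$ times

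$$\gamma q\rho\,(n-1+\delta)+\eta\,(p-q)(a-\kappa q)+\eta\,(\bar b-b)(1-p).\tag{A.9}$$

Similarly, the drift of $S_{t,r}$ is $m$ times

$$(1-a)\big(f(t,p)-r\ell(t,p)\big)+(\bar b-b)(1-p)(r\ell_q-f_q).\tag{A.10}$$

The last term in each expression is nonnegative.

*Step 5: Under (A.8), some maximizing form has nonnegative drift.* Suppose first that $S_{t,r}$ is a maximizer. There are three cases.

- If $a=1$, then (A.10) is nonnegative.
- If $n\le\ell(t,p)$, then $S_{t,0}$ is also a maximizer, and its drift is nonnegative.
- Otherwise $\ell(t,p)<n=1-\delta$. A silent path starting from $\ell(s,q)=1-\delta$ with $s\le t$ has $\ell(t,q_t)\ge1-\delta$, and hence $q_t>p$. The ratio $f/\ell$ rises along the path and falls with the belief. So $\bar r(t)\le f(t,p)/\ell(t,p)$, and (A.10) is nonnegative.

Suppose next that $P_{t,q}$ is a maximizer. If $q>p$, then $P_{t,p}$ belongs to the family, and Step 2 gives

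$$P_{t,q}(Y)=m\big[\rho(t,q)(n-1+\delta)+(1-\delta)\rho(t,q)+\eta(t,q)(q-p)\big]\le m\,\rho(t,p)\,n=P_{t,p}(Y).$$

We may thus take $q\le p$. If $\ell(t,q)=1-\delta$, the form is an $S$ form, which was treated above. Otherwise (A.5) and (A.8) give $a\ge\min\{1,\kappa p\}\ge\kappa q$, and every term of (A.9) is nonnegative.

*Step 6: Conclusion.* Let $\psi(t)=E\Phi(t,Y_t)$. By Jensen's inequality,

$$\psi(t+h)\ge E\,\Phi\Big(t+h,\ Y_t+E\Big[\int_t^{t+h}D_s\,ds\,\Big|\,\mathcal F_t\Big]\Big).$$

Because continuations are uniformly Lipschitz, the random variable on the right is at least $\Phi(t,Y_t)-Ch$ for a constant $C$. So $\psi(t)+Ct$ is nondecreasing.

For a.e. $t$, the second argument of $\Phi$ is $Y_t+hD_t+o(h)$ in $L^1$. By Step 5, almost surely

$$\liminf_{h\downarrow0}\frac{\Phi(t+h,Y_t+hD_t)-\Phi(t,Y_t)}h\ge0.$$

Fatou's lemma gives $\psi'\ge0$ a.e. A nondecreasing function increases by at least the integral of its derivative, so $\psi(T)\ge\psi(0)$.

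At $T$ we have $f=\ell=n=1$, and hence $\psi(T)=Em_T$. At time $0$ we have $Y_0=(1,0,n_0)$ with $n_0\ge1-\delta$. Using $P_{0,0}$ if $\ell(0,0)\le1-\delta$, and $S_{0,0}$ otherwise, gives $\psi(0)\ge F^*$. Therefore $Em_T\ge F^*$. □

## A.6 Proof of Theorem 2

**Part (i).** Take any policy and any equilibrium. For $t>y_0$, condition (5) gives $W_t\le1-e^{-(T-t)}<\delta$, so the leader works fully. A first breakthrough at $s>y_0$ then wins with probability $\frac12(1-e^{-2(T-s)})<\varphi$. If such breakthroughs had positive probability, the chaser would gain by not seeking one after $y_0$.

Since $e^{-(T-y_0)}=\sqrt{1-2\varphi}\ge1-\delta$, Proposition 3 applies with $y=y_0$. By Proposition 2, the hidden contest attains its bound.

**Part (ii).** Let $y=y^N$, and let $a,A,V,g,K$ refer to the hidden equilibrium as in A.4. Put $\hat x=T+\ln(1-\delta)$. The reply to a zero hazard rate is $\mathbf 1\{t>\hat x\}$, so $a\ge\mathbf 1\{t>\hat x\}$ by Lemma A.2.

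Because (5) fails, $y_0<\hat x$. We also have $y<\hat x$, since otherwise $a=1$ after $y$, which would force $y=y_0$. On $(y,\hat x)$ we have $a\ge\min\{1,\kappa p\}>0$. Consequently, a first breakthrough at $y$ would win with some probability $\bar V>V(y)=\varphi$ against the effort $\mathbf 1\{t>\hat x\}$. Let $d=e^{-A_y}(\bar V-\varphi)>0$.

*Step 1: The policy.* For small $\varepsilon>0$, let $z=y+\varepsilon$, $h=\varepsilon^{3/4}$ and $I=[y-h,z]$. If the contest is still running at $z$, the principal privately sends the leader an all clear

- with probability $\varepsilon^{5/4}$ if $X_z=0$;
- with probability $h$ if the first breakthrough occurred in $I$.

She sends nothing else. Let the chaser use the $z$-stop strategy, and let the leader play his equilibrium response. Both of his information sets after $z$ have positive probability, so no deviation by the chaser takes him off the path.

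*Step 2: The leader.* After the message, his belief that $X=1$ is $O(h^2/\varepsilon^{5/4})=O(\varepsilon^{1/4})$. By Lemma A.2(ii), his subsequent cumulative effort is uniformly within $O(\varepsilon^{1/4})$ of that under $\mathbf 1\{t>\hat x\}$.

The message has probability $O(\varepsilon^{5/4})$. Without it, his belief is within $O(\varepsilon^{5/4})$ of the silent belief for the $z$-stop strategy. His value just before $z$ is the average of his two possible values at $z$. Apply Lemma A.2(ii) first on $[z,T]$ and then on $[0,z]$. Absent the message, his cumulative effort is uniformly $A^z+O(\varepsilon^{5/4})$, where $A^z$ integrates the silent reply $a^z$. The same lemma gives $a^z\ge a$ and $A^z=A+O(\varepsilon)$.

*Step 3: The chaser.* Let $g_\varepsilon(s)$ be the expected contribution of a first breakthrough at $s$. For $s>z$,

$$V^z(s)\le V(s)\le\varphi-(1-2\varphi)\varepsilon.$$

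Hence $g_\varepsilon(s)\le-e^{-T}(1-2\varphi)\varepsilon+O(\varepsilon^{5/4})<0$. By Step 2 we also have, uniformly,

$$g_\varepsilon=g+O(\varepsilon)\ \text{ on }[0,y-h),\qquad g_\varepsilon=g+hd+o(h)\ \text{ on }I.$$

It follows that $K_\varepsilon(t)=\int_t^ze^{-(s-t)}g_\varepsilon(s)\,ds$ equals $K(t)+O(\varepsilon)$.

On $[0,y-h)$, Steps 1 and 2 of A.4 give $g-K\ge e^{-T}g(y-h)$, which is at least a positive constant times $h$. On $I$ we have $g-K\ge-O(\varepsilon)$. Since $\varepsilon=o(h)$, we conclude that $g_\varepsilon>K_\varepsilon$ on $[0,z]$ for small $\varepsilon$. Formula (A.3), with $(z,g_\varepsilon,K_\varepsilon)$ in place of $(y,g,K)$, shows that the $z$-stop strategy is her best response. The profile is an equilibrium.

*Step 4: The gain.* By Step 2, the failure probability is at most

$$e^{-A_T}\big(e^{-z}+ze^{-T}\big)+O(\varepsilon^{5/4})=e^{-A_T}\big(e^{-y}+ye^{-T}\big)-\varepsilon\,e^{-A_T}\big(e^{-y}-e^{-T}\big)+O(\varepsilon^{5/4}).$$

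The first term on the right is the failure probability of the hidden contest, and $y<T$. For small $\varepsilon$, the new policy is strictly better. □

## A.7 Proof of Corollary 2

Once a first breakthrough is announced, the leader faces hazard rate $1$. By Lemma A.2(i), he then works at least as hard as in the hidden equilibrium. A first breakthrough after $y^N$ therefore wins with probability below $\varphi$, and the chaser does not seek one in equilibrium. Since $e^{-(T-y^N)}\ge\sqrt{1-2\varphi}\ge1/4$, Proposition 3 applies with $y=y^N$. □

## A.8 Proof of Corollary 3

When all members use $a$, each has the continuation payoff (1) with $N\lambda$ in place of $\lambda$. For the parameters $(1/N,N\lambda)$, formula (2) gives $B=v-c/\lambda$. By (A.2) and integration by parts, a member who switches to $\tilde a$ gains

$$E\int_0^Te^{-\lambda\tilde A_t-(N-1)\lambda A_t}\,\lambda\,(\tilde a_t-a_t)(B_t-U_t)\,dt.$$

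This is nonpositive for every $\tilde a$ if and only if Definition 1 holds. □

## A.9 Proof of Proposition 4

Let $Z=E[U_{t+\Delta}\mid\mathcal F_t]$, $Z'=E[M_{t+\Delta}\mid\mathcal F_t]$ and $\epsilon=\Delta\sup k$. In equilibrium, $U_t=(1-a_t)Z+a_t\Gamma_t(Z)$, with $a_t=1$ if $Z<B_t$ and $a_t=0$ if $Z>B_t$. The map $\Gamma_t$ is nondecreasing and 1-Lipschitz. Assume by backward induction that $Z'\le Z\le Z'+\epsilon$.

For the lower bound, if $Z<B_t$, then $U_t=\Gamma_t(Z)\ge M_t$. Otherwise $U_t\ge B_t\ge M_t$.

For the upper bound, if $Z\le B_t$, then $U_t\le\Gamma_t(Z)\le\min\{B_t,\Gamma_t(Z')\}+\epsilon$. Otherwise $U_t=Z\le Z'+\epsilon$. Urgency gives $Z'\le E[B_{t+\Delta}\mid\mathcal F_t]\le B_t$, and hence also $Z'\le\Gamma_t(Z')$. So $Z'\le M_t$, which completes the induction. □
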